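# The computational price of non-uniform sampling in 1-bit matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 1-bit completion of an $m\times m$ matrix by weighted procedures
$$\widehat M\in\operatorname*{argmin}_{M\in B_\infty}\Big(\frac1N\sum_{i=1}^N w_i\big(1-Y_i\langle X_i,M\rangle\big)_++\lambda\|M\|_{S_1}\Big).\tag{1}$$
The Bayes classifier has low rank, the labels satisfy a margin assumption, and each entry is sampled with probability at least $\underline c/m^2$. We ask how the fast rate $m/N$ depends on $\underline c$.

Exhaustive search does not depend on it at all. We prove that: 1) the unweighted procedure loses a factor $1/\underline c$; 2) weights computed from the data in polynomial time reduce the loss to $1/\sqrt{\underline c}$; 3) no polynomial of polylogarithmic degree in the labels improves the exponent $1/2$, even when the sampling distribution is known and the rank is two. In particular, without a lower bound on the sampling probabilities, such polynomials cannot improve the exponent of the slow rate $\sqrt{m/N}$.

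## 1 Introduction

In 1-bit matrix completion, one observes noisy signs at a few random entries of a large matrix and has to predict the sign at a new entry. Alquier, Cottet and Lecué [3, Theorems 1.1 and 4.4] analyzed the regularized empirical risk minimizer (RERM) (1) with $w_i=1$. When the Bayes classifier is a sign matrix of rank $s$ and a margin assumption holds, they bound its excess risk by a multiple of $sm\log(m)/N$.

Their theorem requires every entry to be drawn with probability at least $\underline c/m^2$, and it leaves $\underline c$ inside the constants. It is not clear why $\underline c$ should appear. The risk is measured under the sampling distribution, so an entry that is rarely observed is also rarely asked for.

In fact $\underline c$ plays no statistical role. A sign matrix of rank $s$ is determined by $s$ rows and $s$ columns, so there are $e^{O(sm)}$ such matrices. Minimizing the number of mistakes over them gives excess risk $O(sm/N)$ under the margin assumption, for every sampling distribution [21]. The question is therefore computational: *how must the rate depend on $\underline c$ for a procedure that runs in polynomial time?*

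Our answer is $1/\sqrt{\underline c}$. The upper bound comes from a convex program. The lower bound is proved for low-degree polynomials, a standard proxy for efficient algorithms.

**Mathematical background and notations.** The pairs $(X_i,Y_i)_{i=1}^N$ are i.i.d., with $m\ge2$ and $m\log m\le N\le m^2$. The input $X$ is an entry $e=(p,q)$ with law $\mu$, identified with the corresponding element of the canonical basis. The label $Y$ lies in $\{-1,1\}$. We call $(X_i)_{i\le N}$ the *design*, and a row or a column a *line*. Put $\eta_e=\mathbb E[Y|X=e]$ and $\overline M=\operatorname{sign}(\eta)$.

**Assumption 1.1 (Design).** Every line has $\mu$-mass at most $2/m$, and $\mu_e\ge\underline c/m^2$ for all $e$, where $\underline c\in[0,1]$.

**Assumption 1.2 (Margin and rank).** We have $|\eta_e|\ge\tau>0$ for all $e$, and $\operatorname{rank}(\overline M)\le s$.

As in [15], Assumption 1.1 bounds only the marginals from above.

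We write $B_\infty$ for the matrices with entries in $[-1,1]$ and $J$ for the all-ones matrix. The operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{S_1}$ and $\|\cdot\|_{S_2}$, and $\|M\|_{L_2}^2=\sum_e\mu_eM_e^2$. For $M\in B_\infty$, the excess misclassification and hinge risks satisfy
$$\mathcal E_{0/1}(M)\le\mathcal E_{hinge}(M)=\sum_e\mu_e|\eta_e|\,|M_e-\overline M_e|,\qquad\|M-\overline M\|_{L_2}^2\le\frac2\tau\,\mathcal E_{hinge}(M).$$
The letters $C,c$ denote positive absolute constants, and
$$r_N=\frac{m\log m}N,\qquad\lambda_0=\frac{\sqrt{r_N}}m .$$

A statistic *has degree at most $t$* if, for each design, it is a polynomial of degree at most $t$ in $Y_1,\dots,Y_N$. Its coefficients may depend arbitrarily on the design and on $\mu$. An estimator has degree at most $t$ if all its entries do.

**Proof of concept.** Here is the case of our lower bound in which $\underline c$ is too small to help.

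**Theorem 1.1.** *Let $\delta\in(0,1/2)$ and $K\ge1$. Let $N=\lceil m^{1+\kappa}\rceil$, with $\kappa>0$ small enough. For all large $m$ there is a distribution $\mu$, giving mass at most $2/m$ to each line, such that every estimator of degree at most $\log^Km$ satisfies*
$$\sup_\eta\ \mathbb E\|\widehat M-\overline M\|_{L_2}^2\ge(m/N)^{1/2+\delta}.$$
*The supremum is over the $\eta$ satisfying Assumption 1.2 with $s=2$ and $\tau=0.98$.*

Thus one percent of label noise separates these estimators from the rate $m/N$ of exhaustive search. With noiseless labels, the fast rate is attainable efficiently under any sampling, up to logarithms [12].

Let us compare with other work. Max-norm methods give slow rates under general sampling [7, 24], and Theorem 1.1 indicates that they cannot be much improved. Nuclear norm methods give fast rates, with bounds that deteriorate at least like $1/\underline c$ [3, 15, 16]. Cheng and Ge [9] reweight a non-uniform sample to make it spectrally close to a uniform one; see also [14]. We borrow this idea. Their goal is to recover the matrix as well as the uniform part of the sample, of size $\underline cN$, would allow. For prediction we gain a square root by combining the reweighted sample with the original one.

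The low-degree barriers known for biclustering need a growing number of clusters [19]. Hardness under the margin assumption, also called Massart noise, is known for halfspaces [8, 10, 20], where the Bayes rule is only the sign of a function in the model. Here it is itself a matrix of rank two.

Section 2 states the results, Section 3 reviews the meaning and sources of the lower bound, and Section 4 discusses what remains open. The proofs are in Sections 5 and 6, and the published tools they use are stated in the appendix.

## 2 Theoretical results

### 2.1 The strategy

With a weight function $w$, the curvature of the risk in (1) is governed by $\min_ew_e\mu_e$, and the noise by the line sums of $w_e^2\mu_e$. The sample contains a uniform subsample of relative size $\underline c$. Giving it weight $1/\sqrt{\underline c}$ changes the noise by a constant factor and raises the curvature from $\underline c$ to $\sqrt{\underline c}$.

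The lower bound has three steps.

1. The Bayes matrix equals $-1$ on a hidden rectangle and $+1$ elsewhere. The sampling distribution nearly avoids this rectangle.
2. We build one distribution $\mu$ that nearly avoids superpolynomially many rectangles with small pairwise overlaps. Knowing $\mu$ then does not locate the hidden one.
3. The margin assumption lets the noise level vary between entries. We use this to cancel every correlation except those carried by cycles of observed entries. The short cycles that would carry a signal are removed from $\mu$, and the others are too weak.

### 2.2 Theorem for the unweighted procedure

**Theorem 2.1.** *Assume $C\sqrt{r_N}\le\underline c\le c$. There is a distribution satisfying Assumptions 1.1 and 1.2, with $s=2$ and $\tau=1$, for which the following holds with probability at least $1-1/m$. For every $\lambda\ge C\lambda_0$, the RERM (1) with $w_i=1$ satisfies*
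$$\mathcal E_{hinge}(\widehat M)\ge c\,r_N/\underline c .$$

### 2.3 Theorem for the weighted procedure

Let $C_0$ be a large absolute constant. Let $(\hat v,\hat\omega)$ maximize $\omega$ over $v\in\mathbb R_+^N$ and $\omega\ge0$, subject to
$$\Big\|\frac1N\sum_iv_iX_i-\frac\omega{m^2}J\Big\|\le C_0\lambda_0,\qquad\sum_{i:X_i\in\mathcal L}v_i^2\le\frac{C_0N}m\quad\text{for every line }\mathcal L.\tag2$$
This semidefinite program is feasible at $(0,0)$ and depends only on the design.

**Theorem 2.2.** *Grant Assumptions 1.1 and 1.2, and take $\lambda=C\lambda_0$. Each of the following holds with probability at least $1-1/m$.*

*(i) With $w_i=1+\hat v_i/\sqrt s$,*
$$\mathcal E_{hinge}(\widehat M)\le C\min\Big\{\sqrt{s\,r_N},\ \frac{s^{3/2}r_N}{\tau\sqrt{\underline c}}\Big\}.$$

*(ii) If $\mu$ is known and $\underline c\ge r_N$, the weights $w_i=1+\sqrt{\underline c}/(m^2\mu_{X_i})$ give*
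$$\mathcal E_{hinge}(\widehat M)\le \frac{Cs\,r_N}{\tau\sqrt{\underline c}}.$$

The procedure in (i) does not use $\mu$, $\underline c$ or $\tau$. For fixed $s$ and $\tau$, and $\underline c$ of order $\sqrt{r_N}$, it attains $r_N^{3/4}$, while the unweighted RERM is already reduced to $r_N^{1/2}$.

### 2.4 Lower bound for low-degree procedures

**Theorem 2.3.** *For $\delta\in(0,1/2)$ and an integer $K\ge1$, there is $\kappa_0>0$ with the following property. Fix $\kappa\in(0,\kappa_0]$, $a\in(0,1]$ and $\tau\in(0,1)$, let $m\to\infty$, and put*
$$N=\lceil m^{1+\kappa}\rceil,\qquad\underline c=(m/N)^a,\qquad t=\lceil\log^Km\rceil,\qquad r^*=\frac mN\,\underline c^{-1/2+\delta}.$$
*There are a distribution $\mu$ satisfying Assumption 1.1 and two priors on $\eta$, both satisfying Assumption 1.2 with $s=2$, whose joint laws $\mathbb P_0,\mathbb P_1$ with the data have these properties.*

*(i) Every estimator of degree at most $t$ has $\mathbb E_1\|\widehat M-\overline M\|_{L_2}^2\ge r^*$ for large $m$.*

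*(ii) Conditionally on any design in a set of probability $1-o(1)$, uniformly over statistics $f$ of degree at most $t$,*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

*(iii) Any procedure that uses $\lfloor N/2\rfloor$ observations and has $\mathbb E_1\mathcal E_{0/1}(\widehat M)=o(r^*)$ yields, with $O(N)$ more operations, a test of $\mathbb P_0$ against $\mathbb P_1$ whose errors tend to zero.*

Theorem 1.1 is the case $a=1$. As $a$ varies, $r^*$ matches Theorem 2.2 all the way from the fast rate to the slow one, up to logarithms and the factor $\underline c^{\,\delta}$.

Rank two is the smallest rank at which this can happen. The next statement follows from the signed Laplacian argument used for synchronization [1, 11].

**Proposition 2.4.** *Grant Assumption 1.2 with $s=1$, and let $\mu$ be arbitrary. Let $\widehat M$ minimize the empirical hinge risk over the upper right blocks of $2m\times2m$ correlation matrices. Then $\mathcal E_{hinge}(\widehat M)\le24r_N/\tau$ with probability at least $1-1/m$.*

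## 3 A review of the low-degree method

Polynomials of logarithmic degree capture spectral methods, and they reproduce the conjectured computational thresholds of planted clique, sparse PCA and community detection [13, 17]. Part (ii) of Theorem 2.3 is the usual criterion of hardness for testing, and part (i) is the criterion of Schramm and Wein [23] for estimation. Both are unconditional statements about polynomials. For general algorithms they are evidence and not proof, and some broad forms of the low-degree conjecture are false [6].

Several ingredients of our construction have precedents. Massart noise is used to match moments in [8, 10], and mean-corrected planted subgraphs appear in [5]. Geometric graphs with many sparse induced subgraphs appear in [2]. Removing short cycles from a random graph is Erdős's deletion method. The main new ingredient is the family of rectangles in Proposition 6.1.

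## 4 Discussion

At bounded rank, the price of non-uniform sampling is $1$ for exhaustive search, $\underline c^{-1}$ for the unweighted RERM, and $\underline c^{-1/2}$ after reweighting. Low-degree procedures cannot improve the last exponent.

The lower bound is proved for $N=m^{1+\kappa}$ with small $\kappa$. This excludes a better bound valid for all $N$, but leaves room for improvement when $N$ is close to $m^2$. The hard distribution has bounded marginals and an unbounded density, so the best exponent under the additional condition $\mu_e\le C/m^2$ is not determined here. We also do not know whether $s^{3/2}$ can be replaced by $s$ when $\mu$ is unknown.

## 5 Proof of Theorems 2.1 and 2.2 and of Proposition 2.4

The hinge loss is affine on $B_\infty$. Hence $\widehat M$ minimizes $-\langle G,M\rangle+\lambda\|M\|_{S_1}$ over $B_\infty$, where $G=N^{-1}\sum_iw_iY_iX_i$.

### 5.1 Proof of Theorem 2.1

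Let $\alpha m=\lfloor m\sqrt{r_N}/(10\underline c)\rfloor\ge1$. By assumption, $\alpha$ and $\underline c$ are below a small absolute constant. Fix a block of size $\alpha m\times\alpha m$. Let $\eta=-1$ on the block and $\eta=1$ elsewhere. Let $\mu_e=\underline c/m^2$ on the block, and let $\mu$ be constant elsewhere; that constant lies in $[1/m^2,2/m^2]$. By Lemma A.1(a), $\|G-\mathbb EG\|\le\lambda/2$ with the required probability.

Suppose that $\mathcal E_{hinge}(\widehat M)\le\underline c\alpha^2$, and put $\Delta=J-\widehat M$. The entries of $\Delta$ lie in $[0,2]$. They sum to at least $\alpha^2m^2$ on the block and to at most $\underline c\alpha^2m^2$ off it. In particular $\|\Delta\|_{S_1}\ge\alpha m$.

Apply Lemma A.2(a) at $M_0=J$. Treating the block and its complement separately,
$$\|\Delta^\parallel\|_{S_1}\le\|J\Delta/m\|_{S_2}+\|\Delta J/m\|_{S_2}\le\big(4\sqrt\alpha+2\sqrt{2\underline c}\big)\alpha m\le\alpha m/8 .$$
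Comparing the objective at $\widehat M$ and at $J$ now gives
$$\tfrac34\lambda\|\Delta\|_{S_1}\le\lambda\big(\|\widehat M\|_{S_1}-\|J\|_{S_1}\big)\le-\langle G,\Delta\rangle\le2\underline c\alpha^2+\tfrac12\lambda\|\Delta\|_{S_1}.$$
Thus $\alpha\ge\lambda m/(8\underline c)\ge\sqrt{r_N}/(8\underline c)$, a contradiction. So $\mathcal E_{hinge}(\widehat M)>\underline c\alpha^2\ge r_N/(400\underline c)$. ∎

### 5.2 Proof of Theorem 2.2

**Lemma 5.1.** *Put $\Delta=\overline M-\widehat M$. Suppose that, for some $\omega\ge0$,*
$$\langle G,\Delta\rangle\ge\mathcal E_{hinge}(\widehat M)+\frac\omega{m^2}\sum_e|\Delta_e|-\lambda\|\Delta\|_{S_1}.\tag3$$
*Then $\mathcal E_{hinge}(\widehat M)\le\min\{6\sqrt s\,\lambda m,\ 4s\lambda^2m^2/\omega\}$.*

*Proof.* Let $x=\|\Delta\|_{S_2}/m\le2$. By optimality and Lemma A.2(a),
$$\langle G,\Delta\rangle\le\lambda\big(2\sqrt{2s}\,mx-\|\Delta\|_{S_1}\big).$$
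Since $|\Delta_e|\ge\Delta_e^2/2$, we get $\mathcal E_{hinge}(\widehat M)\le2\sqrt{2s}\,\lambda mx-\omega x^2/2$. Both bounds follow. ∎

Note that $\overline M_e\Delta_e=|\Delta_e|$ for every $e$.

*Proof of (ii).* We have $\mathbb EG_e=(\mu_e+\sqrt{\underline c}/m^2)\eta_e$. The weights are at most $2/\sqrt{\underline c}$, and the line sums of $w_e^2\mu_e$ are at most $6/m$. Since $\underline c\ge r_N$, Lemma A.1(a) gives $\|G-\mathbb EG\|\le\lambda$. So (3) holds with $\omega=\tau\sqrt{\underline c}$.

*Proof of (i).* Outside two events of probability at most $1/(4m)$ each,
$$\Big\|\frac1N\sum_iY_iX_i-\mathbb E[YX]\Big\|\le C\lambda_0,\qquad\Big\|\frac1N\sum_i\hat v_i(Y_i-\eta_{X_i})X_i\Big\|\le C\lambda_0 .$$
The first bound is Lemma A.1(a). The second is Lemma A.1(b), applied conditionally on the design with the second constraint in (2).

By the first constraint in (2) and Lemma A.2(b),
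$$\frac1N\sum_i\hat v_i\eta_{X_i}\Delta_{X_i}\ge\tau\Big\langle\frac1N\sum_i\hat v_iX_i,\ \overline M\circ\Delta\Big\rangle\ge\frac{\tau\hat\omega}{m^2}\sum_e|\Delta_e|-C_0\lambda_0\sqrt s\,\|\Delta\|_{S_1}.$$
So (3) holds with $\omega=\tau\hat\omega/\sqrt s$. This proves the first bound in (i), which is the smaller one when $\underline c<r_N$.

For $\underline c\ge r_N$, it remains to show that $\hat\omega\ge\sqrt{\underline c}$ with probability at least $1-1/(2m)$. Given the design, draw independent Bernoulli variables $b_i$ with means $\underline c/(m^2\mu_{X_i})$, and put $v_i=b_i/\sqrt{\underline c}$. Then $\mathbb E[v_iX_i]=\sqrt{\underline c}\,J/m^2$ and $\mathbb E[v_i^2\mathbf 1_{X_i\in\mathcal L}]=1/m$. Lemma A.1(a) gives the first constraint with $\omega=\sqrt{\underline c}$. The sum of the $b_i$ over a line is binomial with mean $\underline cN/m\ge\log m$, so Chernoff's bound gives the second constraint for all lines. ∎

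### 5.3 Proof of Proposition 2.4

Write $\overline M=uv^\top$ with sign vectors $u,v$. For $e=(p,q)$, let $b_e\in\mathbb R^{2m}$ have coordinates $u_p/\sqrt2$ at $p$, $-v_q/\sqrt2$ at $m+q$, and zero elsewhere. Put $\xi_i=Y_i\overline M_{X_i}$ and
$$H=\sum_i\xi_ib_{X_i}b_{X_i}^\top,\qquad H_0=\mathbb E\big[|\eta_X|b_Xb_X^\top\big].$$
The optimal correlation matrix $Z$ satisfies $b_e^\top Zb_e=1-\overline M_e\widehat M_e$. Hence $\langle H_0,Z\rangle=\mathcal E_{hinge}(\widehat M)$, and $\langle H,Z\rangle\le0$ by optimality.

For $\theta=\tau/2$ we have $\mathbb E[e^{-\theta\xi}-1|X]\le-\theta|\eta_X|/2$. Since $b_X$ is a unit vector, $\log\mathbb E\exp(-\theta\xi b_Xb_X^\top)\preceq-\theta H_0/2$. Lemma A.1(c) gives $\mathbb E\operatorname{tr}\exp(\theta(NH_0/2-H))\le2m$. So, with probability at least $1-1/m$,
$$NH_0/2-H\preceq\theta^{-1}\log(2m^2)\,I.$$
Take the inner product with $Z$, whose trace is $2m$. ∎

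## 6 Proof of Theorem 2.3

### 6.1 A family of sparse rectangles

Kernels are identified with integral operators on $L_2$. We use that the norm is monotone on nonnegative kernels. We also use Schur's test: a nonnegative kernel whose row and column integrals are at most $\sigma$ has norm at most $\sigma$.

**Proposition 6.1.** *For $\delta\in(0,1/2)$ and an integer $K\ge1$, there is $C_*$ such that the following objects exist for all small $\epsilon>0$:*

- *a probability space $(\mathcal U,\nu)$;*
- *a symmetric kernel $W:\mathcal U^2\to[0,\epsilon^{-C_*}]$ with row integrals at most $1$ and $\iint W\ge1-\epsilon^2$;*
- *a random pair $(A,B)$ of subsets of $\mathcal U$.*

*They satisfy:*

*(a) $\iint_{A\times B}W\ge\epsilon^{1+\delta/2}$ almost surely.*

*(b) If $(A',B')$ is an independent copy, then with probability at least $1-\exp(-\log^K(1/\epsilon))$,*
$$\|\mathbf 1_{A\cap A'}\,W\,\mathbf 1_{B\cap B'}\|\le\epsilon^{2-\delta/2}.\tag4$$

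*Proof.* Fix $\zeta\in(0,1/4)$ such that
$$\frac{(2-\zeta)(1-2\zeta)^2}{1+4\zeta}\ge2-\frac\delta4 .$$
Put $\rho=1-\zeta$ and $\theta^2=\zeta\log(1/\epsilon)$. Next choose $\gamma>0$ small in terms of $(\zeta,K)$, then $C_1$ large in terms of $(\zeta,K,\gamma)$, and an integer $C_2$ large in terms of $\zeta$. Set $k=\lceil C_1\log(1/\epsilon)\rceil$ and $d=C_2k$.

*The kernel.* Let $\mathcal U=\{-1,1\}^k\times\mathbb R^d$, with the uniform and standard Gaussian measures. Let $T_1$ flip each bit with probability $\gamma$, and let $T_2$ be the Gaussian noise operator with correlation $\rho$. The kernel $W_0$ of $T_1\otimes T_2$ satisfies
$$\iint W_0^2\le2^k(1-\rho^2)^{-d}\le\epsilon^{2-C_*}$$
for a suitable $C_*$. Take $W=\min(W_0,\epsilon^{-C_*})$. Then $\iint(W_0-W)\le\epsilon^2$.

*The rectangles.* Let $d_H$ be the Hamming distance divided by $k$. The unit vectors $\Phi(z)=k^{-K}z^{\otimes2K}$ have inner products $(1-2d_H)^{2K}$, so $|\Phi(z)-\Phi(z')|^2\le8Kd_H(z,z')$.

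Let $\Xi$ be a $d\times k^{2K}$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries, and let $g=\Xi\Phi$. By chi-square tails and a union bound, with probability at least $1/2$,
$$\big||g(z)|^2-1\big|\le\zeta,\qquad|g(z)-g(z')|^2\le16Kd_H(z,z')\quad\text{for all }z,z'.\tag5$$
Condition $\Xi$ on (5), and define
$$A=\{(z,x):\langle g(z),x\rangle\ge\theta|g(z)|\},\qquad B=\{(z,x):\langle g(z),x\rangle\le-\theta|g(z)|\}.$$

*Proof of (a).* Draw $((z,x),(z',y))$ with density $W_0$. Given $(z,z')$, the variables $\xi=\langle g(z),x\rangle/|g(z)|$ and $\xi'=\langle g(z'),y\rangle/|g(z')|$ are standard normal with correlation at most $\rho$. So $\xi+\xi'$ and $\xi-\xi'$ are independent, with variances at most $4$ and at least $2\zeta$ respectively. Therefore
$$\mathbb P(\xi\ge\theta,\ \xi'\le-\theta)\ge\mathbb P(|\xi+\xi'|\le1)\,\mathbb P(\xi-\xi'\ge2\theta+1)\ge\epsilon^{1+o(1)}.$$
Subtracting $\epsilon^2$ for the truncation gives (a).

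*Proof of (b).* Let $g'=\Xi'\Phi$ be the independent copy, and put $\omega(z)=\langle g(z),g'(z)\rangle$. We first show that $\omega$ is small outside an exponentially small set.

Let $\sigma_j$ be the eigenvalues of $\Sigma=\mathbb E_z\Phi(z)\Phi(z)^\top$. For independent uniform $z,z'$,
$$\|\Sigma\|_{S_2}^2=\mathbb E(\langle z,z'\rangle/k)^{4K}=O(k^{-2K}).$$
Before conditioning, the mean $\bar\omega=\operatorname{tr}(\Xi\Sigma\Xi'^\top)$ of $\omega$ has the law of $d^{-1}\sum_{i\le d}\sum_j\sigma_j\xi_{ij}\xi'_{ij}$, with independent standard normals. Hence
$$\mathbb E\exp\Big(\frac{d\,\bar\omega}{2\|\Sigma\|_{S_2}}\Big)=\prod_j\Big(1-\frac{\sigma_j^2}{4\|\Sigma\|_{S_2}^2}\Big)^{-d/2}\le e^{d/4},$$
and $\mathbb P(\bar\omega>\zeta)\le\exp(-\Omega(k^{K+1}))$. Conditioning multiplies this by at most $4$. It is therefore enough to prove (4) when $\bar\omega\le\zeta$.

Since $\omega\ge-2$, the set $\{\omega\le2\zeta\}$ then has measure at least $\zeta/4$. By (5), $|\omega(z)-\omega(z')|\le12\sqrt{Kd_H(z,z')}$. So that set lies at distance at least $h_0=\zeta^2/(144K)$ from $\mathcal B=\{\omega>3\zeta\}$. By Lemma A.4, $\mathcal B$ has measure at most $(4/\zeta)e^{-h_0^2k}$.

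Split $\mathbf 1_{A\cap A'}W_0\mathbf 1_{B\cap B'}$ into three parts according to $(z,z')$.

- The part with $z\in\mathcal B$ has norm at most $\|\mathbf 1_{\mathcal B}T_1\|$. By Lemma A.3(a), this is at most $\epsilon^2$ for $C_1$ large.
- The part with $d_H(z,z')>2\gamma$ has norm at most $e^{-\gamma k/3}\le\epsilon^2$, by Chernoff's bound and Schur's test.
- Since $T_1$ is doubly stochastic, the remaining part has norm at most the largest norm of its blocks. A block is $T_2$ restricted to the sections of $A\cap A'$ at $z$ and of $B\cap B'$ at $z'$.

Fix such a block, and put $w=g(z)+g'(z)$ and $w'=g(z')+g'(z')$. Then $|w|^2\le2+8\zeta$ and $|w-w'|^2\le128K\gamma$. On the two sections, $\langle w,x\rangle\ge2(1-\zeta)\theta$ and $\langle w',y\rangle\le-2(1-\zeta)\theta$. With $b=2(1-2\zeta)\theta$, the first section thus lies in $S_0$ and the second in $S_1\cup S_2$, where
$$S_0=\{\langle w,\cdot\rangle\ge b\},\qquad S_1=\{\langle w,\cdot\rangle\le-b\},\qquad S_2=\{\langle w-w',\cdot\rangle\ge2\zeta\theta\}.$$
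Schur's test and the Gaussian tail bound give
$$\|\mathbf 1_{S_0}T_2\mathbf 1_{S_1}\|\le\exp\Big(-\frac{(1+\rho)^2b^2}{2(1-\rho^2)(2+8\zeta)}\Big)\le\epsilon^{2-\delta/4}.$$
The set $S_2$ has measure at most $\epsilon^{\zeta^3/(64K\gamma)}$. For $\gamma$ small, Lemma A.3(a) gives $\|T_2\mathbf 1_{S_2}\|\le\epsilon^2$. The total is at most $3\epsilon^2+\epsilon^{2-\delta/4}\le\epsilon^{2-\delta/2}$. ∎

### 6.2 The sampling distribution and the priors

Put
$$D=N/m,\qquad\epsilon=\sqrt{\underline c},\qquad\beta^2=D^{-1}\epsilon^{-2+\delta}.$$
Then $\epsilon^{-2}\le D$, $1/D\le\beta^2\le\epsilon^\delta$, and $r^*=D^{-1}\epsilon^{-1+2\delta}\ge1/D$. Apply Proposition 6.1 with $K+2$ in place of $K$, and let $\ell_0=\lceil(4C_*+14)/\delta\rceil$. Choose $\kappa_0$ so small that
$$D^{2\ell_0(C_*+4)}\le m^{1/10}\quad\text{for large }m.\tag6$$
This choice depends only on $\delta$ and $K$.

**The sampling distribution.** View entries as edges between rows and columns. Give the rows and columns independent marks $u_p,u'_q$ with law $\nu$. Let $\Gamma_0$ contain each $(p,q)$ independently with probability $D^2W(u_p,u'_q)/m$. Obtain $\Gamma$ by deleting every edge that lies on a cycle of length at most $2\ell_0$. Set
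$$\mu_e=(1-\underline c)\frac{\mathbf 1_{e\in\Gamma}}{|\Gamma|}+\frac{\underline c}{m^2}.$$

**The hidden rectangle.** Independently, draw $(A,B)$ and i.i.d. Bernoulli($\beta$) variables $c_p,c'_q$. Define
$$\phi_{pq}=\mathbf 1_{u_p\in A}\frac{c_p-\beta}{1-\beta}\cdot\mathbf 1_{u'_q\in B}\frac{c'_q-\beta}{1-\beta},\qquad h_e=\mathbf 1_{\phi_e=1}.$$
Then $h$ is the indicator of a rectangle, and $|\phi_e|\le2\beta$ outside it.

**The priors.** Let $n_0=\lceil3/\kappa\rceil$, and let $\pi_0$ be uniform on $[\tau,1]$. There is a polynomial $\psi$ such that $\int P(1+\psi)\,d\pi_0=P(-1)$ for all polynomials $P$ of degree at most $n_0$: it suffices to represent evaluation at $-1$ in $L_2(\pi_0)$. For $|\phi|\le2\beta$ and $m$ large, $\pi_\phi=(1+\phi\psi)\pi_0$ is a probability measure. Also set $\pi_1=\delta_{-1}$. In all these cases,
$$\int P\,d\pi_\phi=(1-\phi)\int P\,d\pi_0+\phi P(-1)\qquad(\deg P\le n_0).\tag7$$

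Under $\mathbb P_0$, the $\eta_e$ are i.i.d. with law $\pi_0$, so $\overline M=J$. Under $\mathbb P_1$, given $\phi$, they are independent with laws $\pi_{\phi_e}$, so $\overline M=J-2h$. Assumption 1.2 holds with $s=2$ in both cases.

Let $q_0>0$ be the least value of $\int\prod_{l\le n}\frac{1+y_l\eta}2\,\pi_0(d\eta)$ over $n\le n_0$ and signs $y_l$. Put $\chi=2t/q_0^2$. For fixed marks and a set $F$ of entries, write $\bar\phi_F=\mathbb E\prod_{e\in F}\phi_e$. Define
$$S=\sum_{1\le|F|\le2t}\bar\phi_F^{\,2}\prod_{e\in F}(\chi N\mu_e).$$

### 6.3 Counting graphs without leaves

**Proposition 6.2.** *The marks and $\Gamma$ can be fixed so that:*

*(a) Assumption 1.1 holds and $\max_eN\mu_e\le3/D$;*

*(b) $\sum_e\mu_eh_e\ge r^*$ with probability $1-o(1)$;*

*(c) $S=o(1)$.*

*Proof.* We show that each property holds with probability $1-o(1)$ over the marks and the graph.

*Properties (a) and (b).* Given its mark, a vertex has a binomial degree in $\Gamma_0$ with mean at most $D^2$. So all degrees are at most $1.5D^2$ with probability $1-o(1)$. By (6), the expected number of deleted edges is at most
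$$\sum_{\ell\le\ell_0}2\ell\,(D^2\epsilon^{-C_*})^{2\ell}=o(m).$$

Fix $(A,B)$, and let $Z$ be either $|\Gamma_0|$ or $\sum_{e\in\Gamma_0}h_e$. Terms that share no vertex are independent, so $\operatorname{Var}Z\le(1+2D^2)\,\mathbb EZ$. In the first case $\mathbb EZ=(1-o(1))mD^2$. In the second,
$$\mathbb EZ\ge mD^2\beta^2\epsilon^{1+\delta/2}=mD^2r^*\epsilon^{-\delta/2}\ge m.$$
By Chebyshev's inequality both counts are $(1+o(1))\mathbb EZ$ in probability, and the deletions are negligible. This gives (a), together with
$$N\mu_e\le\frac2D\mathbf 1_{e\in\Gamma}+\frac{2D\underline c}m .\tag8$$
Averaging over $(A,B)$ and applying Markov's inequality gives (b).

*Property (c).* The variables $(c_p-\beta)/(1-\beta)$ are centered, bounded by $1$, and have mean absolute value $2\beta$. So $\bar\phi_F=0$ if $F$ has a vertex of degree one. Otherwise, with $V(F)$ the vertex set of $F$,
$$\bar\phi_F^{\,2}\le(4\beta^2)^{|V(F)|}\ \mathbb P\big(u_p\in A\cap A',\ u'_q\in B\cap B'\text{ for all }(p,q)\in F\big),$$
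where the probability is over two independent rectangles.

Since $\log(1/\epsilon)$ is of order $\log m$, the pairs of rectangles violating (4) contribute to $S$ at most
$$\exp\big(-\log^{K+2}(1/\epsilon)\big)\sum_{j\le2t}(\chi N)^j=o(1).$$

Fix a pair satisfying (4). We insert (8) and bound the expectation of its contribution over the marks and the graph. Introduce the kernels
$$U_1=8\chi D\beta^2\,\mathbf 1_{A\cap A'}W\mathbf 1_{B\cap B'},\qquad U_0\equiv8\chi D\beta^2\underline c,\qquad U=U_0+U_1.$$
As $\chi$ is polylogarithmic, for large $m$,
$$\|U_0\|+\|U_1\|\le\sigma:=\epsilon^{\delta/4},\qquad\sup U\le\bar U:=\epsilon^{-C_*-3}.$$

Replace $\Gamma$ by $\Gamma_0$ and average over the edges. Each vertex of $F$ now carries the factor $4\beta^2$, and each edge carries at most $U(u_p,u'_q)/(4\beta^2m)$. In a component that is a cycle of length at most $2\ell_0$, we may omit the term that uses $U_1$ on every edge, because $\Gamma$ contains no such cycle.

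Distinct components involve independent marks. The expected sum over $F$ is therefore at most $e^x-1$, where $x$ is the corresponding sum over connected graphs without leaves. These graphs are of three kinds.

*Short cycles.* There are at most $m^{2\ell}$ cycles of length $2\ell$. For $2\le\ell\le\ell_0$, they contribute at most $\operatorname{tr}(UU^*)^\ell-\operatorname{tr}(U_1U_1^*)^\ell$. Each term in the expansion of this difference contains the rank-one factor $U_0$ or its adjoint, so its trace is at most the product of the norms. The contribution is at most $\sigma^{2\ell}$.

*Long cycles.* For $\ell>\ell_0$, the contribution is at most $\operatorname{tr}(UU^*)^\ell\le\bar U^2\sigma^{2\ell-2}$. These bounds sum to at most $2\bar U^2\sigma^{2\ell_0}\le2\epsilon$.

*Other graphs.* Such a graph has $v\ge1$ vertices of degree at least three. They are joined by $j$ internally disjoint paths, possibly closed, with $3v\le2j\le4t$.

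The kernel of an alternating product of $\ell$ factors $U,U^*$ is at most $\bar U$ if $\ell=1$. If $\ell\ge2$, it is at most $\bar U^2\sigma^{\ell-2}$, by Cauchy–Schwarz. Fix the endpoints of a path and their marks. Sum over its length and internal vertices, and average over the internal marks. By (6), the result is at most
$$\frac{\bar U+2\bar U^2}{4\beta^2m}\le\frac{D^{C_*+4}}m\le m^{-0.9}.$$
There are at most $(2m)^v$ choices for the branching vertices and $(2t)^{2j}$ choices for the endpoints of the paths. These graphs therefore contribute at most
$$\sum_{j\ge2}j\big((2m)^{2/3}\,4t^2\,m^{-0.9}\big)^j=o(1).$$

So $x=o(1)$, uniformly over pairs satisfying (4). Markov's inequality gives (c). ∎

### 6.4 End of the proof

Fix $\mu$ as in Proposition 6.2, and let $\Omega$ be the set of observed entries. Since $\mathbb P(F\subset\Omega)\le\prod_{e\in F}N\mu_e$, the variable
$$S_\Omega=\sum_{F\subset\Omega,\ 1\le|F|\le2t}\chi^{|F|}\bar\phi_F^{\,2}$$
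has mean at most $S$. Some entry is observed more than $n_0$ times with probability at most $N(3/D)^{n_0}=o(1)$.

Call a design *good* if no entry is observed more than $n_0$ times and $S_\Omega\le\sqrt S$. Good designs have probability $1-o(1)$. We condition on one of them.

Under $\mathbb P_0$, the label vectors at distinct entries are independent, with laws $Q_e$ whose atoms have mass at least $q_0$. Put
$$\Lambda_e=\frac{\mathbf 1\{\text{all labels at }e\text{ are }-1\}}{Q_e(-1,\dots,-1)}-1,\qquad\Lambda_F=\prod_{e\in F}\Lambda_e .$$
By (7), the likelihood ratio given $\phi$ is $\prod_{e\in\Omega}(1+\phi_e\Lambda_e)$. So the likelihood ratio of the labels is $1+\sum_{j\ge1}L_j$, where
$$L_j=\sum_{F\subset\Omega,\ |F|=j}\bar\phi_F\Lambda_F .$$
Under $\mathbb P_0$ the $\Lambda_F$ are orthogonal, with $\mathbb E_0\Lambda_F^2\le q_0^{-|F|}$. Each is orthogonal to all statistics of degree less than $|F|$.

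*Proof of (ii).* By Cauchy–Schwarz,
$$|\mathbb E_1f-\mathbb E_0f|=\Big|\sum_{j=1}^t\mathbb E_0[fL_j]\Big|\le\sqrt{S_\Omega\operatorname{Var}_0f}.$$

*Proof of (i).* We first compare second moments. Let $f$ have degree at most $t$. With norms taken under $\mathbb P_0$, Lemma A.3(b) gives
$$\|f\|_{2+2/t}\le3q_0^{-1/2}\|f\|_2,\qquad\|L_j\|_{t+1}\le(t/q_0)^{j/2}\|L_j\|_2.$$
By Hölder's inequality, Cauchy–Schwarz in $j$, and the choice $\chi=2t/q_0^2$,
$$|\mathbb E_1f^2-\mathbb E_0f^2|\le\|f\|_{2+2/t}^2\sum_{j=1}^{2t}\|L_j\|_{t+1}\le\frac9{q_0}\sqrt{S_\Omega}\ \mathbb E_0f^2 .$$
Thus $\mathbb E_0f^2\le2\,\mathbb E_1f^2$ for large $m$.

Now let $e\notin\Omega$ and $f=(1-\widehat M_e)/2$. We have
$$\mathbb E_1[f\phi_e]=\sum_{F\subset\Omega,\ |F|\le t}\bar\phi_{F\cup\{e\}}\,\mathbb E_0[f\Lambda_F].$$
Bessel's inequality gives $(\mathbb E_1[f\phi_e])^2\le2R_e\,\mathbb E_1f^2$, where
$$R_e=\sum_{F\subset\Omega,\ |F|\le t}\chi^{|F|}\bar\phi_{F\cup\{e\}}^{\,2}.$$
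It follows that $\mathbb E_1(f-\phi_e)^2\ge\mathbb E\phi_e^2-2R_e$. Also $\mathbb E\phi_e^2=(1-\beta)^{-2}\mathbb Eh_e$ and $\phi_eh_e=h_e$, so $\mathbb E(\phi_e-h_e)^2=o(1)\,\mathbb Eh_e$. Therefore
$$\mathbb E_1(f-h_e)^2\ge\tfrac12\mathbb E_1(f-\phi_e)^2-\mathbb E(\phi_e-h_e)^2\ge\tfrac13\mathbb Eh_e-R_e .$$

Finally, average over the design. Uniformly in $e$, with probability $1-o(1)$ the design is good and misses $e$. Grouping terms by the set $F\cup\{e\}$ gives
$$\mathbb E\sum_{e\notin\Omega}\mu_eR_e\le\frac{(t+1)S}N=o(r^*).$$
Since $(\widehat M_e-\overline M_e)^2=4(f-h_e)^2$, Proposition 6.2(b) yields
$$\mathbb E_1\|\widehat M-\overline M\|_{L_2}^2\ge\big(\tfrac43-o(1)\big)\sum_e\mu_e\mathbb Eh_e-o(r^*)\ge r^* .$$

*Proof of (iii).* Compute $\widehat M$ on the first half of the sample. Let $T$ be the average of $Y_i\mathbf 1\{\widehat M_{X_i}<0\}$ over the second half. Given $\eta$ and $\widehat M$, the variable $T$ has mean $\mathcal E_{0/1}(\widehat M)-\mathcal E_{0/1}(J)$ and standard deviation at most $\sqrt{2/N}=o(r^*)$.

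Under $\mathbb P_0$ this mean is non-negative. Under $\mathbb P_1$ we have $\mathcal E_{0/1}(J)=\sum_e\mu_eh_e$, so the mean is at most $-3r^*/4$ with probability $1-o(1)$. The test that rejects $\mathbb P_0$ when $T<-r^*/2$ therefore has vanishing errors. ∎

## A Technical lemmas

**Lemma A.1** ([25]). *Statements (a) and (b) each hold with probability at least $1-1/(4m)$.*

*(a) (Bernstein.) If the $(X_i,\xi_i)$ are i.i.d., $|\xi_i|\le b$, and $\mathbb E[\xi^2\mathbf 1_{X\in\mathcal L}]\le v/m$ for every line, then*
$$\Big\|\frac1N\sum_i\xi_iX_i-\mathbb E[\xi X]\Big\|\le C\lambda_0\big(\sqrt v+b\sqrt{r_N}\big).$$

*(b) (Hoeffding.) If the design is fixed, the $\xi_i$ are independent and centered, $|\xi_i|\le b_i$, and the line sums of the $b_i^2$ are at most $vN/m$, then $\|N^{-1}\sum_i\xi_iX_i\|\le C\lambda_0\sqrt v$.*

*(c) Independent bounded symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_iZ_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{Z_i})$.*

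**Lemma A.2.** *Let $M_0$ have rank at most $s$, and let $P_1,P_2$ project onto its column and row spaces.*

*(a) With $\Delta^\parallel=P_1\Delta+(I-P_1)\Delta P_2$, we have $\|\Delta^\parallel\|_{S_1}\le\sqrt{2s}\,\|\Delta\|_{S_2}$ and*
$$\|M_0-\Delta\|_{S_1}\ge\|M_0\|_{S_1}+\|\Delta\|_{S_1}-2\|\Delta^\parallel\|_{S_1}.$$

*(b) If $M_0$ is a sign matrix, the entrywise product satisfies $\|M_0\circ\Delta\|_{S_1}\le\sqrt s\,\|\Delta\|_{S_1}$.*

Part (a) is the usual decomposability of the nuclear norm; see [15]. Part (b) is the bound $\gamma_2(M_0)\le\sqrt s$ on the factorization norm [18].

**Lemma A.3** (Hypercontractivity, [22, Chapters 9–11]).

*(a) The Boolean and Gaussian noise operators satisfy $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$. Hence, by Hölder's inequality,*
$$\|T_\rho\mathbf 1_S\|=\|\mathbf 1_ST_\rho\|\le\mathbb P(S)^{1/(1+\rho^2)-1/2}.$$

*(b) Consider a product of finite probability spaces whose atoms have mass at least $q_0$. If $f$ is a sum of functions of at most $j$ coordinates, then for $p\ge2$,*
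$$\|f\|_p\le\big(\sqrt{p-1}\;q_0^{1/p-1/2}\big)^j\|f\|_2 .$$

**Lemma A.4** (Bounded differences, [4]). *Two subsets of $\{-1,1\}^k$ at normalized Hamming distance at least $h$ have uniform measures whose product is at most $e^{-h^2k}$.*
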